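\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Moments of the share of the largest claim]{Moments of the share of the largest claim and Pareto-type tails with index near one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ and $S_n$ be the maximum and the sum of $n$ independent and identically distributed positive claims. We ask whether $E\{(M_n/S_n)^p\}\to c>0$ forces the claim size tail to be regularly varying. For each $p>0$ and all sufficiently small $c$, which correspond to tail indices close to one, we prove that it does if and only if $p\le 1$. Thus a small positive limit of the expected share of the largest claim implies a stable domain of attraction, whereas a limit of the second moment does not. If the $s$ largest claims are removed first, the critical exponent is $s+1$. For tail indices close to one, the positive result also covers all $p<0$. It extends to near mixed Poisson claim counts whose positive mixing variable $\Theta$ satisfies $E\{\Theta^{i\omega}\}\neq0$ for all real $\omega$.
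\end{abstract}
\maketitle

\section{Introduction}

The fraction of the aggregate loss that is due to the largest claim is one of the oldest measures of how dangerous a portfolio is. Darling \cite{Da52} found its limit law for claims attracted to a stable law of index $\alpha<1$, and Breiman \cite{Br65} showed that no other claim distribution gives a nondegenerate limit. Bingham and Teugels \cite{BT81} proved that much less information suffices: if the mean of the \emph{sum over the maximum} has a limit in $(1,\infty)$, then the claims lie in such a domain of attraction. Ladoucette and Teugels \cite{LT07} survey these results and their use in reinsurance.

Several related converses are known. Kevei and Mason \cite{KM14} characterized the convergence in law of a trimmed subordinator divided by its largest remaining jump. A positive limit of $E\{\sum X_j^p/(\sum X_j)^p\}$ implies regular variation for $p=2$ (Fuchs et al.\ \cite{FJT02}, Mason and Zinn \cite{MZ05}) and for $1<p\le2$ (Kevei and Mason \cite{KM15}). Less is known about the mean of the \emph{maximum over the sum}, although this is the expected share itself. The limits $0$ and $1$ amount to convergence in probability and are classical (see \cite{LT07}), and Downey and Wright \cite{DW07} studied the rate of convergence to $0$. We are not aware of a converse for any limit in between, or for any higher moment of the share.

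Let $X_1,X_2,\ldots$ be independent positive claims with an arbitrary common distribution function $F$, and let $U(y)=F^{\leftarrow}(1-1/y)$. We say that $F$ is of Pareto type if
\begin{equation}\label{pareto}
1-F(x)=x^{-\alpha}\ell(x)
\end{equation}
with $\alpha>0$ and $\ell$ slowly varying. The tail index is then $\gamma=1/\alpha$. The number $N(t)$ of claims up to time $t$ is independent of the claim sizes and is near mixed Poisson (NMP), by which we mean that
\[
N(t)/t\overset{D}{\to}\Theta\quad(t\to\infty),\qquad P(0<\Theta<\infty)=1 .
\]
This includes deterministic sample sizes. Let $X_1^*\le\dots\le X^*_{N(t)}$ be the ordered claims. For $s\in\{0,1,2,\ldots\}$ put
\[
W_s(t)=\frac{X^*_{N(t)-s}}{\sum_{j=1}^{N(t)-s}X_j^*},
\]
with $W_s(t)=1$ if $N(t)\le s$. This is the share of the largest retained claim when the $s$ largest claims are reinsured.

Albrecher, Robert and Teugels \cite{ART14} studied this model under \eqref{pareto}. For $0<\alpha<1$,
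\[
\frac1{W_s(t)}\overset{D}{\to}R_{(s)}=\sum_{k\ge s+1}\left(\frac{\Gamma_{s+1}}{\Gamma_k}\right)^{1/\alpha},
\]
where the $\Gamma_k$ are the points of a unit Poisson process. They computed all positive integer moments of $R_{(s)}$, which are finite and do not involve $\Theta$. For real $p\ne0$ write
\[
c_{s,p}(\alpha)=E\{R_{(s)}^{-p}\}.
\]
The series increases with $\alpha$. Hence $c_{s,p}(\alpha)^{1/p}$ decreases strictly and continuously from $1$ to $0$ on $(0,1)$, and every moment identifies $\alpha$ \emph{within} the class \eqref{pareto}.

In this paper we drop \eqref{pareto} and ask whether it follows from
\begin{equation}\label{conv}
\lim_{t\to\infty}E\{W_s(t)^p\}=c_{s,p}(\alpha).
\end{equation}
We settle the question for every $s$ and every $p\neq0$ when $\alpha$ lies in an interval $(\alpha_0(s,p),1)$, under a nonvanishing condition on the Mellin transform of $\Theta$. The answer is yes if $p\le s+1$ and no if $p>s+1$. The expected share, $s=0$ and $p=1$, is exactly the critical case. We do not decide the question for $\alpha\le\alpha_0$.

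In the moment converses quoted above, a Tauberian theorem leads to a linear relation for $F$. Here it leads to a nonlinear integral equation. For $p<s+1$ and $\alpha$ near one this equation is a contraction. At $p=s+1$ a delayed term of full size appears, and we use an energy inequality instead. For $p>s+1$ the delayed term sustains periodic solutions.

Section \ref{sec2} reduces \eqref{conv} to the integral equation. Sections \ref{sec3} and \ref{sec4} state the results for $p\le s+1$ and $p>s+1$. Their proofs are collected in Section \ref{sec5}, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

Fix $s$ and $p\ne0$, and put $r=s+1$. Constants $C$, and those implied by $O$ and $\asymp$, depend only on $s$ and $p$. Let $W_n$ be the share in a sample of fixed size $n$, and let $m_n=E\{W_n^p\}$. For $0<u<1$ put
\[
V(u)=U(1/u),\qquad G(u)=\int_u^1V(w)\,dw,\qquad \eta_F(u)=\frac{uV(u)}{G(u)} .
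\]
By Karamata's theorem and its converse \cite[Theorems 1.5.11, 1.5.12 and 1.6.1]{BGT87}, for $0<\alpha<1$,
\begin{equation}\label{kar}
\eqref{pareto}\text{ holds}\iff \lim_{u\downarrow0}\eta_F(u)=\gamma-1 .
\end{equation}

As in \cite{Da52,ART14}, we condition on the $r$th largest claim. It can be written as $V(B_n)$, where $B_n$ has a Beta$(r,n-s)$ law. Given $B_n=u$, we have $W_n=1/(1+Y)$, where $Y$ is the sum of $n-r$ independent copies of $V(w)/V(u)\in[0,1]$ with $w$ uniform on $(u,1)$.

The counting process will be removed under the condition
\begin{equation}\label{wiener}
E\{\Theta^{i\omega}\}\ne0\qquad\text{for all }\omega\in\mathbb R .
\end{equation}

\begin{proposition}\label{P1}
Let $0<c<\infty$.

(a) If $m_n\to c$, then $E\{W_s(t)^p\}\to c$. The converse holds under \eqref{wiener}.

(b) If $m_n\to c$ and $c^{1/p}$ is small enough, then $\limsup_{u\downarrow0}\eta_F(u)\le Cc^{1/p}$. If moreover $p<0$, then $\liminf_{u\downarrow0}\eta_F(u)\ge c^{1/p}/C$.
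\end{proposition}

\noindent\textbf{Proof:}
Put $\beta=1+1/\eta_F$. For $u<u'$ we have $G(u)\le G(u')+(u'-u)V(u)$, so $u\beta(u)=u+G(u)/V(u)$ is nondecreasing. By Chernoff's bounds, a sum $Y$ of independent $[0,1]$-valued variables satisfies $E\{(1+Y)^{-p}\}\asymp(1+E\{Y\})^{-p}$. Hence
\[
E\{W_n^p\mid B_n=u\}\asymp\left(1+\frac{(n-r)u}{(1-u)\eta_F(u)}\right)^{-p}.
\]
Restrict $nB_n$ to $[\frac12,1]$ if $p>0$ and to $[1,2]$ if $p<0$. This gives, for large $n$,
\begin{equation}\label{low}
m_n\ge\beta(1/n)^{-p}/C .
\end{equation}
For $n\ge 2r$ the density of $nB_n$ is at most $Cx^se^{-x/2}$, and $W_n\ge1/n$. So for $p<0$,
\begin{equation}\label{up}
m_n\le C\int_0^{n/2}e^{-x/3}\beta(x/n)^{|p|}\,dx+o(1).
\end{equation}
Applied with $2p$ in place of $p$, this shows that $(W_n^p)$ is uniformly integrable whenever $\beta$ is bounded near $0$.

(a) The first statement is bounded convergence. Conversely, let $E\{m_{N(t)}\}\to c$. Choose $0<a<b$ with $P(at\le N(t)\le bt)\ge\frac12$ for large $t$. On this event $\beta(1/N(t))\ge(a/b)\beta(1/(bt))$. If $p<0$, it follows from \eqref{low} that $\beta$ is bounded near $0$. Thus $(W_n^p)$ is uniformly integrable for either sign of $p$.

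Let $n\le n'$ tend to infinity with $n'/n\to1$, and break ties at random. With probability tending to one, the $r$ largest of the first $n'$ claims are among the first $n$. By exchangeability, the last $n'-n$ claims contribute on average a fraction $1-n/n'$ of the denominator of $W_{n'}$. So $W_{n'}/W_n\to1$ in probability, and $m_{n'}-m_n\to0$.

Consequently, any sequence $t_j\to\infty$ has a subsequence along which $m_{\lceil t_je^v\rceil}$ converges, locally uniformly in $v$, to a bounded continuous function $\mu(v)$. This function satisfies $E\{\mu(v+\log\Theta)\}=c$ for all $v$. By Wiener's theorem \cite[Chapter 9]{Ru91}, convolution with a probability measure whose Fourier transform has no zeros is injective on bounded continuous functions. Hence $\mu\equiv c$ and $m_n\to c$.

(b) For $p>0$ use \eqref{low} and the monotonicity of $u\beta(u)$. For $p<0$ these give $\limsup\beta^{|p|}\le Cc$. By Fatou's lemma there is then $x_1=x_1(s,p)$ such that the values $x\notin[1/x_1,x_1]$ contribute at most $c/2+o(1)$ to \eqref{up}. For the other values, $\beta(x/n)\le x_1^2\beta(x_1/n)$. Therefore $\liminf\beta^{|p|}\ge c/C$. \hfill$\Box$\\

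We call a measurable function $\eta:(0,\infty)\to[0,1]$ a \emph{profile}. When $p<0$ we also require $\inf\eta>0$. For $u>0$ and $w\ge1$ put
\[
g_u(w)=\exp\left(-\int_u^{uw}\frac{\eta(v)}v\,dv\right),\qquad a_u(w)=-g_u'(w)=\frac{\eta(uw)g_u(w)}w .
\]
Let $Y_u$ be the subordinator with the unbounded Laplace exponent
\[
\varphi_u(\lambda)=\lambda g_u(\infty)+\int_1^\infty(1-e^{-\lambda a_u(w)})\,dw .
\]
For every $w_0\ge1$ we can also write
\begin{equation}\label{split}
\varphi_u(\lambda)=\lambda g_u(w_0)+\int_1^{w_0}(1-e^{-\lambda a_u})\,dw-\int_{w_0}^\infty(e^{-\lambda a_u}-1+\lambda a_u)\,dw .
\end{equation}
Finally, define
\begin{equation}\label{meta}
H_u(x)=E\{(\eta(u)+Y_u(x))^{-p}\},\qquad
m_\eta(t)=\frac{t^r}{s!}\int_0^\infty u^se^{-tu}\eta(u)^pH_u(tu)\,du .
\end{equation}
For the constant profile $\eta\equiv\gamma-1$ we have $a_u(w)/\eta=w^{-\gamma}$. Conditioning $R_{(s)}$ on $\Gamma_r$ then shows that $m_\eta\equiv c_{s,p}(1/\gamma)$.

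\begin{proposition}\label{P2}
Assume that $\limsup_{u\downarrow0}\eta_F(u)<1$ and, if $p<0$, that $\liminf_{u\downarrow0}\eta_F(u)>0$. Every sequence $t_j\to\infty$ has a subsequence along which $\eta_F(u/t_j)\to\eta(u)$ at all continuity points of a right-continuous profile $\eta$ with $u^{-2}\eta(u)$ nonincreasing. Along this subsequence, $m_{\lceil tt_j\rceil}\to m_\eta(t)$ for every $t>0$.
\end{proposition}

\noindent\textbf{Proof:}
Near $0$ we have $\eta_F\le1$, so $uG(u)$ is nondecreasing and $u^{-2}\eta_F(u)$ is nonincreasing. Helly's theorem gives the subsequence.

Let $n=\lceil tt_j\rceil$. The density of $t_jB_n$ converges to $t^ru^se^{-tu}/s!$. Let $u$ be a continuity point of $\eta$, and put $u'=u/t_j$ and $a(w)=u'V(u'w)/G(u')$. Since $\int_1^{1/u'}a\,dw=1$, the Laplace transform of $\eta_F(u')Y$ given $B_n=u'$ is
\[
\left(1-\frac{u'}{1-u'}\left[\lambda-\int_1^{1/u'}(e^{-\lambda a}-1+\lambda a)\,dw\right]\right)^{n-r}.
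\]
Here $a\to a_u$ almost everywhere, and $wa(w)$ is bounded uniformly in $w$ and large $j$. By \eqref{split} with $w_0=1$, the transform converges to $e^{-tu\varphi_u(\lambda)}$. As $Y_u(tu)>0$ a.s., the conditional law of $W_n$ converges to the law of $\eta(u)/(\eta(u)+Y_u(tu))$. Scheff\'e's lemma and uniform integrability finish the proof. \hfill$\Box$

\begin{corollary}\label{C1}
Let $\eta$ be a nonconstant $C^1$ profile, periodic in $\log u$ with mean $\bar\eta$, such that $0<\eta<1$ and $u\eta'(u)\le\eta(u)$. Then there is a continuous $F$ with $m_n-m_\eta(n)\to0$ and
\[
U(y)=y^{1+\bar\eta}\,\Pi(\log y),\qquad y>1,
\]
where $\Pi$ is positive, periodic and nonconstant. In particular, $1-F$ is not regularly varying.
\end{corollary}

\noindent\textbf{Proof:}
Take $V(u)=u^{-1}\eta(u)\exp(\int_u^1\eta(v)\,dv/v)$, which is strictly decreasing. Then $G(u)=\exp(\int_u^1\eta(v)\,dv/v)-1$, so $\eta_F/\eta\to1$ at $0$. By \eqref{kar}, $\Pi$ is not constant. Apply Proposition \ref{P2} along integers $t_j$ for which $\log t_j$ converges modulo the period, and use that $m_\eta$ is continuous and periodic in $\log t$. \hfill$\Box$

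\section{Converse results when $p\le s+1$}\label{sec3}

Up to and including the exponent $s+1$, a single moment forces a Pareto-type tail, provided that its limit corresponds to a tail index close to one.

\begin{theorem}\label{T1}
Let $s\ge0$ and $p\le s+1$, $p\ne0$. There is $\alpha_0=\alpha_0(s,p)<1$ with the following property. For every $\alpha\in(\alpha_0,1)$, every claim distribution $F$ and every NMP process satisfying \eqref{wiener},
\[
E\{W_s(t)^p\}\to c_{s,p}(\alpha)\iff 1-F\text{ is regularly varying with index }-\alpha .
\]
\end{theorem}

For $p=-1,-2,\ldots$ and $\alpha>\alpha_0$, this is a converse to each of the moment formulas in \cite[Corollary 3.1]{ART14}. The case $s=0$, $p=-1$ is known for all $\alpha\in(0,1)$ by \cite{BT81}. The case $s=0$, $p=1$ reads as follows.

\begin{corollary}
There is an absolute constant $c_0>0$ such that
\[
E\left\{\frac{\max(X_1,\ldots,X_n)}{X_1+\dots+X_n}\right\}\to c\in(0,c_0)
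\]
implies that $F$ is attracted to a stable law, whose index $\alpha\in(0,1)$ solves $c_{0,1}(\alpha)=c$.
\end{corollary}

\begin{remark}
Condition \eqref{wiener} holds if $\Theta$ is degenerate, gamma or lognormal, so it covers Poisson and negative binomial claim counts. It cannot simply be omitted. Take $F$ as in Corollary \ref{C1} with $\eta$ small, and let $\log\Theta$ be uniform over one period. Then $E\{W_s(t)^p\}$ converges to the mean of $m_\eta$ over a period.
\end{remark}

\section{Counterexamples when $p>s+1$}\label{sec4}

Beyond the exponent $s+1$ the converse fails, and it does so for every sufficiently small limit.

\begin{theorem}\label{T2}
Let $s\ge0$ and $p>s+1$. There is $\alpha_0=\alpha_0(s,p)<1$ such that, for every $\alpha\in(\alpha_0,1)$, some continuous claim distribution $F$ has the following properties.

(a) $E\{W_s(t)^p\}\to c_{s,p}(\alpha)$ for every NMP process.

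(b) $U(y)$ is a power of $y$ times a nonconstant periodic function of $\log y$. In particular, $1-F$ is not regularly varying.
\end{theorem}

The two theorems together identify the critical exponent.

\begin{corollary}
Assume \eqref{wiener}, and let $p\ne0$ and $\alpha_0(s,p)<\alpha<1$. Then \eqref{conv} implies \eqref{pareto} for all claim distributions if and only if $p\le s+1$.
\end{corollary}

\begin{remark}
Write $S_n=X_1+\dots+X_n$. By \cite{FJT02,MZ05}, a limit in $(0,1)$ of $E\{\sum_j(X_j/S_n)^2\}$ implies \eqref{pareto}. Theorem \ref{T2} shows that this is false when the sum over $j$ is replaced by its largest term.
\end{remark}

\begin{remark}
The oscillation in the examples is substantial. Their local tail index $d\log U(y)/d\log y$ equals $1-b\sin(\omega\log y)+o(1)$ as $\alpha\uparrow1$, where $\frac14\le b\le\frac12$ and $\omega\to\infty$.
\end{remark}

\section{Proofs}\label{sec5}

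Throughout, $\eps>0$ is small in terms of $s$ and $p$, and $L=\log(1/\eps)$. We first show that for a small profile the subordinator $Y_u$ is close to a pure drift.

\begin{lemma}\label{L1}
Let $\eta\le\eps$ be a profile and let $\re\lambda\ge0$. Then
\begin{equation}\label{phi1}
|\varphi_u(\lambda)-\lambda|\le C\eps|\lambda|\log(1+\eps|\lambda|).
\end{equation}
Moreover, there is a real number $g$ such that
\begin{equation}\label{phi2}
\varphi_u(\lambda)=\lambda g\,(1+O(\eps)),\qquad (1+\eps|\lambda|)^{-\eps}\le g\le1 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
We have $a_u(w)\le\eps g_u(w)/w$, and $|e^{-z}-1+z|\le C\min(|z|,|z|^2)$ for $\re z\ge0$. So \eqref{split} with $w_0=1$ gives \eqref{phi1}. It also gives \eqref{phi2} with $g=1$ when $\eps|\lambda|\le1$.

Otherwise let $w_0>1$ solve $w_0=\eps|\lambda|g_u(w_0)$. Then $|\lambda|a_u(w)\le w_0/w$ for $w\ge w_0$, so both integrals in \eqref{split} are $O(w_0)$. Take $g=g_u(w_0)\ge w_0^{-\eps}$. \hfill$\Box$\\

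For the next lemma let $\eps=\sup\eta$, $\eps_*=\inf\eta$ and $\Delta=\sup\eta^p-\inf\eta^p$. We assume that
\begin{equation}\label{range}
\eps_*\ge\eps^C\quad\text{if }p>0,\qquad \eps_*\ge\eps/C\quad\text{if }p<0 .
\end{equation}
The error made by replacing $Y_u$ with a pure drift is measured by
\[
D_u(\zeta)=(\eta(u)\zeta)^p\left(H_u(\zeta)-(\eta(u)+\zeta)^{-p}\right).
\]
Let $D^0$ be the same function for the constant profile $\eps$, and put
\[
K(\zeta)=(1+\eps_*/\zeta)^{-p-1}(1+\zeta)^{-1}.
\]

\begin{lemma}\label{L2}
Under \eqref{range} we have, for $\zeta>0$,
\begin{equation}\label{Dbound}
|D_u(\zeta)|\le C\eps^{p+1}L\,K(\zeta),\qquad |D_u(\zeta)-D^0(\zeta)|\le C\eps L\Delta\,K(\zeta).
\end{equation}
Moreover, $D_u$ and $D^0$ are the Laplace transforms of functions $d_u(x)$ and $d^0(x)$, which obey the same two bounds with $K(1/x)/x$ in place of $K(\zeta)$.
\end{lemma}

\noindent\textbf{Proof:}
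Let $M\ge0$ be the least integer with $p+M>0$, and put
\[
\Phi(\lambda)=e^{-\eta(u)\lambda}\left(e^{-\zeta\varphi_u(\lambda)}-e^{-\zeta\lambda}\right).
\]
The gamma integral gives
\begin{equation}\label{gam}
H_u(\zeta)-(\eta(u)+\zeta)^{-p}=\frac{(-1)^M}{\Gamma(p+M)}\int_0^\infty\lambda^{p+M-1}\Phi^{(M)}(\lambda)\,d\lambda .
\end{equation}
By \eqref{phi2} we may rotate the path to $\arg\lambda=\mp\pi/4$. This continues $D_u$ analytically to $|\arg\zeta|\le5\pi/8$. We prove \eqref{Dbound} in this sector, with $K(|\zeta|)$ on the right. By symmetry, let $\arg\zeta\ge0$.

Put $\rho=|\zeta|+\eta(u)$ and $y=\rho|\lambda|$, and let $|\arg\lambda+\pi/4|\le\pi/16$. The arguments of $\lambda$, $\zeta\lambda$ and $\zeta\varphi_u(\lambda)$ stay in a fixed compact part of $(-\pi/2,\pi/2)$. By \eqref{range}, the number $g$ in \eqref{phi2} is at least $\frac12(1+y)^{-\eps}$, and
\[
\log(1+\eps|\lambda|)\le CL(1+y)/(1+|\zeta|).
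\]
Hence \eqref{phi1} yields
\begin{equation}\label{Phibound}
|\Phi(\lambda)|\le C\eps L\,\frac{|\zeta|}{\rho(1+|\zeta|)}\,e^{-\sqrt y/C}.
\end{equation}
If $p<0$, this also holds in the disc $y\le2$. Indeed, there $\eps|\lambda|\le C$, and \eqref{split} defines an entire function with $|\varphi_u(\lambda)-\lambda|\le C\eps^2|\lambda|^2$. By Cauchy's estimates, $\rho^{-M}\Phi^{(M)}$ obeys \eqref{Phibound} on the ray $\arg\lambda=-\pi/4$. Inserting this in \eqref{gam} proves the first bound.

If $\eps_*<\eps/2$, then $\Delta\ge\eps^p/C$, and the second bound follows from the first, applied to both profiles. Otherwise put $\delta=1-\eps_*/\eps\le C\Delta\eps^{-p}$, and consider the profiles $(1-\theta)\eps+\theta\eta$ for $0\le\theta\le1$. Along this family, $|\partial_\theta a_u(w)|\le C\delta(1+\eps\log w)a_u(w)$. So \eqref{split} gives
\[
|\partial_\theta\varphi_u(\lambda)|\le C\delta(1+y)\,\eps|\lambda|\log(1+\eps|\lambda|).
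\]
Therefore $\delta^{-1}\partial_\theta\Phi$ obeys \eqref{Phibound}, and $|\partial_\theta D_u|\le C\delta\eps^{p+1}LK(|\zeta|)$. This proves the second bound.

Finally, invert the Laplace transform along the contour formed by the rays $\arg\zeta=\pm5\pi/8$, $|\zeta|\ge1/x$, and the arc of radius $1/x$ joining them. Since $K(y/x)\le y^CK(1/x)$ for $y\ge1$, the bounds on $d_u$ and $d_u-d^0$ follow. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{T1}:}
We take $\alpha_0\ge\frac12$ and write $c=c_{s,p}(\alpha)$. The implication from right to left follows from \eqref{kar} and Propositions \ref{P2} and \ref{P1}(a).

Conversely, assume \eqref{conv}. By Proposition \ref{P1}, $m_n\to c$ and Proposition \ref{P2} applies. Every limit profile $\eta$ satisfies
\[
m_\eta\equiv c,\qquad 0<\eps:=\sup\eta\le Cc^{1/p}.
\]
It suffices to show that $\eta$ is constant. The constant must then be $\gamma-1$, since $c_{s,p}$ is injective. So $\eta_F(u)\to\gamma-1$, and \eqref{kar} applies.

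\medskip
\emph{Step 1: a lower bound.} For $p<0$, \eqref{range} follows from Proposition \ref{P1}(b). Let $p>0$ and $x_0=c/2$. Since $\eta^pH_u\le1$, the range $tu<x_0$ contributes at most $c/2$ to \eqref{meta}. By \eqref{phi2}, $\varphi_u(\lambda)\ge\sqrt\lambda/4$ for $\lambda\ge1$, so $H_u(x)\le C(1+x^{-2p})$. Also $\eta(x/t)\le(x/x_0)^2\eta(x_0/t)$ for $x\ge x_0$. Hence
\[
c/2\le Cx_0^{-4p}\eta(x_0/t)^p\qquad\text{for all }t>0.
\]
As $c\ge\eps^p/C$, this proves \eqref{range}.

\medskip
\emph{Step 2: removing the Laplace transform.} Let $q$ be the function with Laplace transform $(\zeta/(1+\zeta))^p-1$, and put $p_-=\max(0,-p)$. The contour used in Lemma \ref{L2} gives
\begin{equation}\label{qbound}
|q(z)|+|zq'(z)|\le C(1+z)^{p_--1}.
\end{equation}
Put $Q_u(x)=\eta(u)^{p+1}q(\eta(u)x)+d_u(x)$. Then
\begin{equation}\label{Qdef}
(\eta(u)\zeta)^pH_u(\zeta)=\eta(u)^p+\int_0^\infty e^{-\zeta x}Q_u(x)\,dx .
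\end{equation}
Note also that, since $p\le r$,
\begin{equation}\label{Kint}
\int_0^\infty(1+x)^{p-r}\,\frac{K(1/x)}x\,dx=\int_0^\infty\frac{(1+x)^{p-r-1}}{(1+\eps_*x)^{p+1}}\,dx\le CL .
\end{equation}
We claim that for almost every $\psi>0$,
\begin{equation}\label{main}
\eta(\psi)^p+\int_0^\infty(1+x)^{p-r}Q_{\psi/(1+x)}(x)\,dx=\frac{c\,s!}{\Gamma(r-p)},
\end{equation}
where the right side is $0$ if $p=r$.

For $p<r$, multiply $m_\eta(t)=c$ by $s!\,t^{p-r}$, insert \eqref{Qdef} and substitute $\psi=u(1+x)$. All integrals converge absolutely by \eqref{qbound} and \eqref{Kint}. We find that the two sides of \eqref{main}, multiplied by $\psi^{s-p}$, have the same Laplace transform.

For $p=r$ we have
\[
q(z)=\frac1{(p-1)!}\frac{d^p}{dz^p}\left(z^{p-1}e^{-z}\right),
\]
so $\sup_u|Q_u(x)|$ is integrable. Let $\mu_u$ be the positive measure with Laplace transform $u^se^{-tu}\eta(u)^pH_u(tu)$. Then $m_\eta\equiv c$ says that $\int\mu_u\,du$ has density $c\psi^s$, whose $p$th derivative vanishes on $(0,\infty)$. By \eqref{Qdef}, the $p$th derivative of $\mu_u$ acts on a test function $\phi\in C_c^\infty(0,\infty)$ as
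\[
\frac1u\left(\eta(u)^p\phi(u)+\int_0^\infty\phi(u(1+x))Q_u(x)\,dx\right).
\]
Integration over $u$ gives \eqref{main}.

Since $\eta$ is right-continuous, the exceptional null set does not affect $\Delta$, and we ignore it below.

\medskip
\emph{Step 3: the case $p<r$.} By \eqref{qbound}, the derivative of $\eta^{p+1}q(\eta x)$ with respect to $\eta^p$ is at most $C\eps(1+\eps x)^{-1}(1+x)^{p_-}$ in modulus. Take the oscillation over $\psi$ in \eqref{main}. With Lemma \ref{L2} and \eqref{Kint} we get
\[
\Delta\le C\Delta\int_0^\infty\frac{\eps\,(1+x)^{p+p_--r}}{1+\eps x}\,dx+C\eps L^2\Delta .
\]
The integral tends to $0$ with $\eps$, because $p+p_-<r$. So $\Delta=0$ for small $\eps$.

\medskip
\emph{Step 4: the case $p=r$, a convolution form.} Put
\[
\xi(v)=\eta(e^v)^p,\qquad \tau_0(h)=-e^hq(e^h),\qquad \tau=\tau_0+\tau_0'/p,\qquad \delta=\eps L^2 .
\]
Both $\tau$ and $\tau'$ are $O(e^{-|h|})$. Integration by parts for large $\re a$, followed by analytic continuation, gives
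\[
-\int_0^\infty z^aq(z)\,dz=\Gamma(1+a)\prod_{j=1}^{p-1}\left(1-\frac aj\right),\qquad \re a>-1 .
\]
Thus $\int\tau_0=1$, and the Fourier transform of $\tau$ is $\Gamma(1-i\omega)\prod_{j\le p}(1+i\omega/j)$. Its squared modulus is $\prod_{j>p}(1+\omega^2/j^2)^{-1}$. By Plancherel's theorem,
\begin{equation}\label{diss}
\|\tau*\phi\|_2^2+(p+1)^{-2}\|\tau'*\phi\|_2^2\le\|\phi\|_2^2,\qquad\phi\in L^2(\mathbb R).
\end{equation}

In \eqref{main} put $y=1+x$, replace $q(\eta x)$ by $q(\eta y)$, and extend this part of the integral to all $y>0$. The derivative of the resulting change in the integrand with respect to $\eta^p$ is $O(\eps)$ for $y<1$. For $y>1$ it is $O(\eta^2e^{-\eta y/2})=O(\min(\eps^2,y^{-2}))$. So the change in the integral differs by $O(\eps\Delta)$ from its value for the constant profile $\eps$. That profile also satisfies \eqref{main}. Subtracting its equation, and using $\int\tau_0=1$, Lemma \ref{L2} and \eqref{Kint}, we obtain
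\begin{equation}\label{delay}
\xi(v)=\int_{\mathbb R}\xi(v-h)\,\tau_0\!\left(h+\tfrac1p\log\xi(v-h)\right)dh+O(\delta\Delta).
\end{equation}

We also use $m_\eta\equiv c$ directly. With $x=e^h$, put
\[
\Psi(h,z)=\frac{x^pe^{-x}z}{(z^{1/p}+x)^p},\qquad\text{so that}\qquad \partial_z\Psi=e^{-x}\left(\frac x{z^{1/p}+x}\right)^{p+1}.
\]
By \eqref{meta} with $t=e^{-v}$, \eqref{Dbound} and $\int_0^\infty K(x)\,dx/x\le CL$, the function $v\mapsto\int\Psi(h,\xi(v+h))\,dh$ has oscillation $O(\delta\Delta)$. Its value at $0$ equals $\int\Psi(h,\xi_0)\,dh$ for some $\xi_0\in[\inf\xi,\sup\xi]$. For $z$ in this interval,
\[
\int\partial_z\Psi\,dh\ge1,\qquad 0\le\partial_z\Psi\le\nu(h):=\exp(-e^h)\min(1,e^h/\eps_*).
\]
Hence $f=\xi-\xi_0$ satisfies
\begin{equation}\label{poin}
|f(v)|\le\int\nu(h)\,|f(v+h)-f(v)|\,dh+C\delta\Delta .
\end{equation}

We now decompose $f$ into its level sets. This device, together with inequality \eqref{bren} below, is taken from Brenier's transport-collapse method for conservation laws \cite{Br84}. Let $\chi(a,z)$ be $1$ if $0<a<z$, $-1$ if $z<a<0$, and $0$ otherwise. For $\inf f\le a\le\sup f$ put $b(a)=\frac1p\log(\xi_0+a)$, so that $|b(a)|\le CL$. Define
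\[
f_0(v)=\int\chi\big(a,f(v+b(a))\big)\,da,\qquad f_1=\tau*f_0 .
\]
The derivative of $z\tau_0(h+\frac1p\log z)$ in $z$ is $\tau(h+\frac1p\log z)$. Integrating it from $\xi_0$ to $\xi(v-h)$ turns \eqref{delay} into
\begin{equation}\label{ff1}
f=f_1+O(\delta\Delta).
\end{equation}
A set $A$ contained in one of the two half-lines has $|A|^2\le\int_A2|a|\,da$. Therefore
\begin{equation}\label{bren}
f_0(v)^2\le\int2a\,\chi\big(a,f(v+b(a))\big)\,da .
\end{equation}

\medskip
\emph{Step 5: the case $p=r$, the energy estimate.} Fix $v_0\in\mathbb R$ and let $w(v)=\exp(-|v-v_0|/L^6)$, so that $\|w\|_2=L^3$. Multiply \eqref{bren} by $w^2$, integrate, and shift $v$ by $b(a)$. Since $\int2a\chi(a,z)\,da=z^2$, we get
\[
\|wf_0\|_2\le(1+CL^{-5})\|wf\|_2 .
\]
By Young's inequality, $\|w(\tau*f_0)-\tau*(wf_0)\|_2\le CL^{-6}\|wf_0\|_2$, and the same holds for $\tau'$. So \eqref{diss} and \eqref{ff1} give
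\[
\|wf_1\|_2^2+(p+1)^{-2}\|wf_1'\|_2^2\le(1+CL^{-5})\left(\|wf_1\|_2+CL^3\delta\Delta\right)^2,
\]
and hence
\[
\|wf_1'\|_2\le CL^{-5/2}\|wf_1\|_2+CL^6\delta\Delta .
\]
On the other hand, $\int\nu\le CL$ and $\int\nu(h)|h|e^{|h|/L^6}dh\le CL^2$. So \eqref{poin} and \eqref{ff1} give
\[
\|wf_1\|_2\le CL^2\|wf_1'\|_2+CL^4\delta\Delta .
\]
For large $L$ the last two inequalities imply $\|wf_1\|_2+\|wf_1'\|_2\le CL^8\delta\Delta$. Thus $|f_1(v_0)|\le CL^8\delta\Delta$. As $v_0$ was arbitrary, \eqref{ff1} yields $\Delta\le C\eps L^{10}\Delta$, so $\Delta=0$ for small $\eps$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{T2}:}
Let $p>r$, and let $c>0$ be small. By Proposition \ref{P1}(a), it suffices to find a profile as in Corollary \ref{C1} with $m_\eta\equiv c$.

\medskip
\emph{Step 1: Fourier coefficients.} Let $\eta$ be positive, continuous and $2\pi$-periodic in $x=\omega\log u$. Let $Z$ be a gamma variable with shape $p$ and unit scale, and put
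\[
h_u(z)=1+\varphi_u(z/\eta(u)),\qquad \sigma_k=r+ik\omega,\qquad I_k(x)=E\{h_u(Z)^{-\sigma_k}\}.
\]
We have $e^{-y}\eta(u)^pH_u(y)=E\{e^{-yh_u(Z)}\}$. By \eqref{meta}, the mean of $t^{ik\omega}m_\eta(t)$ over a period of $\log t$ is therefore $\Gamma(\sigma_k)\widehat I_k(k)/s!$, where the hat denotes Fourier coefficients in $x$. So we have to solve
\begin{equation}\label{goal}
\widehat I_0(0)=c,\qquad\widehat I_k(k)=0\quad(k\ge1).
\end{equation}

\medskip
\emph{Step 2: the trial profiles.} Define $\eps$ by $c=\eps^r\Gamma(p-r)/\Gamma(p)$. All $o(1)$ terms refer to $\eps\to0$ and are uniform in the parameters introduced below. Put
\[
T(\sigma)=\eps^{\sigma-p}\,\frac{\Gamma(p-\sigma)\Gamma(\sigma)}{\Gamma(p)\Gamma(\sigma-p)},\qquad
\mathcal T(\omega)=-\frac{i\omega}p\,T(r+i\omega),\qquad j(b)=\frac{2J_1(b)}b,
\]
where $J_1$ is the Bessel function. The series $j(b)=1-b^2/8+\cdots$ shows that $j>0$ and $-1<(\log j)'<0$ on $[\frac14,\frac12]$.

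By Stirling's formula, for $\omega\ge1$,
\[
|\mathcal T(\omega)|\asymp\eps^{r-p}\omega^{2p-r+1/2}e^{-\pi\omega/2},\qquad
\mathcal T'(\omega)/\mathcal T(\omega)=-iL+O(\log2\omega).
\]
Because $p>r$, the modulus takes the value $1/j(\frac38)$ at some $\omega\sim2(p-r)L/\pi$. Moving this point by $O(1/L)$ adjusts the argument at will. We obtain $\omega_0\asymp L$ such that
\begin{equation}\label{res}
\mathcal T(\omega_0+y/L)=\frac{e^{-iy}}{j(3/8)}+o(1),\qquad|y|\le1 .
\end{equation}
From now on $\omega=\omega_0+y/L$ with $|y|\le1$. Then, for $k\ge1$,
\begin{equation}\label{Tk}
e^{-\pi\omega/2}\le\eps^{p-r},\qquad|T(\sigma_k)|\le C\omega^{-1}k^Ce^{-(k-1)\pi\omega/2}.
\end{equation}

Let $\mathcal A$ be the space of $2\pi$-periodic functions with finite norm
\[
\|f\|=|\widehat f(0)|+C_*\sup_{k\ne0}|k|^3|\widehat f(k)| .
\]
Since $\sum_{l\neq0,k}|l|^{-3}|k-l|^{-3}\le C(1+|k|)^{-3}$, this is a Banach algebra norm with $\|1\|=1$ if the constant $C_*$ is large. We consider the profiles
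\begin{equation}\label{trial}
\eta(u)=\eps\,(1+f(x))^{1/p},\qquad f(x)=\frac{pb}\omega\cos x+f_*(x).
\end{equation}
Here $\frac14\le b\le\frac12$, and $f_*$ is real with $\widehat f_*(\pm1)=0$ and $\|f_*\|\le\omega_0^{-3/2}$. They are nonconstant and $C^1$, and $u\eta'/\eta=-b\sin x+o(1)$. So all of them satisfy the assumptions of Corollary \ref{C1}.

\medskip
\emph{Step 3: comparison with a pure drift.} In this step and the next, error terms are measured in $\mathcal A$. Let $\bar\eta\asymp\eps$ be the mean of $\eta$. As $\eta-\bar\eta$ has a periodic primitive in $\log u$, we have uniformly in $w\ge1$
\[
g_u(w)=w^{-\bar\eta}(1+O(\eps)),\qquad a_u(w)/\eta(u)=w^{-1-\bar\eta}(1+O(1/\omega)).
\]
Hence $\|\exp(-za_u(w)/\eta(u))\|\le1$ for $|\arg z|\le\pi/2-C_1/\omega$, if the constant $C_1\ge2$ is large enough. For such $z$, apply \eqref{split} with $w_0=\max(1,|z|^{1/(1+\bar\eta)})$. Both integrals there are $O(|z|w_0^{-\bar\eta})$, so
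\begin{equation}\label{hform}
h_u(z)=1+\frac z\eta\,e^{\Lambda},\qquad\Lambda=-\bar\eta\log w_0+O(\eps).
\end{equation}
We claim that, uniformly in $k\ge1$,
\begin{equation}\label{cmp}
I_k=E\{(1+Z/\eta)^{-\sigma_k}\}+O\left(\eps^{p+1}\omega^C(k\omega)^{-p}\right).
\end{equation}

For $\re z\ge0$, both $h_u(z)$ and $1+z/\eta$ have real part at least $1$. So both gamma integrals may be rotated to the ray $\arg z=-\pi/2+C_1/\omega$, on which $|e^{-z}|\le e^{-|z|/\omega}$. For $0\le\theta\le1$ put
\[
h^\theta=1+\frac z\eta e^{\theta\Lambda},\qquad \zeta=\frac{z}{\eps}\,w_0^{-\theta\bar\eta},\qquad\vartheta=-\arg(1+\zeta).
\]
The scalar $\zeta$ lies on the same ray. It satisfies $|\zeta|\ge\min(1,|z|)/\eps$, with equality for $|z|\le1$, and $\vartheta\asymp\min(1,|\zeta|)$. Since $h^\theta=1+\zeta(1+O(1/\omega))$, we have
\[
\log h^\theta=\log(1+\zeta)+O(\vartheta/\omega),\qquad\partial_\theta\log h^\theta=O(\eps(1+|z|)\vartheta).
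\]
It follows that
\[
\|\partial_\theta(h^\theta)^{-\sigma_k}\|\le C\eps(1+|z|)\,k\omega\vartheta\,|1+\zeta|^{-r}e^{-k(\omega-C)\vartheta}.
\]
We integrate this bound against $|z|^{p-1}e^{-|z|/\omega}\,d|z|$ over three ranges.
\begin{itemize}
\item For $|z|\le\eps$ we have $\vartheta\asymp|z|/\eps$. The contribution is $O(\eps^{p+1}(k\omega)^{-p})$.
\item For $\eps\le|z|\le\eps\omega$ we have $\vartheta\ge1/C$. The contribution is at most $C\eps(\eps\omega)^pe^{-k\omega/C}$.
\item For $|z|\ge\eps\omega$ we have $\vartheta\ge\pi/2-C/\omega$ and $|1+\zeta|^{-r}\le\eps^r\min(1,|z|)^{-r}$. As $p>r$, the contribution is at most $\eps^{r+1}\omega^Cke^{-k(\pi\omega/2-C)}$. By \eqref{Tk}, this is at most $\eps^{p+1}\omega^Cke^{-(k-1)\omega}$.
\end{itemize}
Each contribution is within the error in \eqref{cmp}, which proves the claim.

\medskip
\emph{Step 4: the leading terms.} Let ${}_1F_1$ be Kummer's function. For nonreal $\sigma$, \cite[(13.4.4) and (13.2.42)]{NIST} give
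\begin{align*}
E\{(1+Z/\eta)^{-\sigma}\}={}&\eta^p\,\frac{\Gamma(\sigma-p)}{\Gamma(\sigma)}\,{}_1F_1(p;p+1-\sigma;\eta)\\
&+\eta^\sigma\,\frac{\Gamma(p-\sigma)}{\Gamma(p)}\,{}_1F_1(\sigma;\sigma+1-p;\eta).
\end{align*}
For $\sigma=\sigma_k$ with $k\ge1$, the $l$th Taylor coefficient of either Kummer function is at most $C^l/l!$ in modulus. So both functions equal $1+O(\eps)$. Moreover, $\|(1+f)^{\sigma_k/p}\|\le e^{Ck}$ and $|\Gamma(\sigma_k)/\Gamma(\sigma_k-p)|\asymp(k\omega)^p$. With \eqref{Tk} and \eqref{cmp} we obtain
\[
\eps^{-p}\frac{\Gamma(\sigma_k)}{\Gamma(\sigma_k-p)}\,I_k=1+f+T(\sigma_k)(1+f)^{\sigma_k/p}+O(\eps\omega^C).
\]
Let $A_k$ be the $k$th Fourier coefficient of the left side. By \eqref{Tk} and the definition of the norm,
\begin{equation}\label{Ak}
A_k=\widehat f_*(k)+O(\omega^{-2}k^{-3}),\qquad k\ge2 .
\end{equation}
For $k=1$ we have $(1+f)^{\sigma_1/p}=e^{ib\cos x}+o(1)$, and the first Fourier coefficient of $e^{ib\cos x}$ is $iJ_1(b)$. So \eqref{res} gives
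\begin{equation}\label{A1}
\Xi:=\log\left(1-\frac{2\omega}{pb}A_1\right)=\log\frac{j(b)}{j(3/8)}-iy+o(1).
\end{equation}

For $k=0$ we use \eqref{hform} on the real axis. Pointwise in $x$, it gives
\[
h_u(z)^{-r}=\eta^r(\eta+z)^{-r}(1+O(\eps(1+z))).
\]
With $\kappa=\frac12\min(1,p-r)$ we have $|(\eta+z)^{-r}-z^{-r}|\le Cz^{-r}(\eps/z)^\kappa$. Hence $I_0=c\,(1+f)^{r/p}(1+O(\eps^\kappa))$, and
\begin{equation}\label{A0}
A_0:=\frac pr\left(\frac{\widehat I_0(0)}c-1\right)=\widehat f_*(0)+O(\omega^{-2}).
\end{equation}

\medskip
\emph{Step 5: a fixed point.} The triples $(f_*,b,y)$ allowed in \eqref{trial} form a convex compact subset of $C(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2$. By dominated convergence, each $A_k$ is continuous on this set. Put $A_{-k}=\overline{A_k}$ and consider the map
\[
(f_*,b,y)\longmapsto\Big(f_*-\sum_{k\ne\pm1}A_ke^{ikx},\ \ b+\re\Xi,\ \ y+\im\Xi\Big).
\]
By \eqref{Ak} and \eqref{A0}, it is continuous and its first component has norm $O(\omega^{-2})$. By \eqref{A1}, its third component is $o(1)$ and its second is $b+\log(j(b)/j(\frac38))+o(1)$. The latter lies in $[\frac14,\frac12]$, because $-1<(\log j)'<0$.

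For small $\eps$ the map therefore sends the set into itself, and Schauder's theorem gives a fixed point. At this point $A_k=0$ for all $k\ge0$, which is \eqref{goal}. \hfill$\Box$

\section{Conclusion}\label{sec6}

For tail indices close to one, we have determined which single moments of the share of the largest retained claim force a Pareto-type tail. With $s$ claims removed, they are the moments of nonzero order at most $s+1$. Every higher moment can converge, to any sufficiently small positive value, for a claim distribution outside all stable domains of attraction. Under \eqref{wiener}, the counting process has no influence on this threshold.

We have not computed $\alpha_0(s,p)$, and the proof of Theorem \ref{T1} uses the smallness of $1-\alpha$ in an essential way. We do not know whether that theorem holds for all $\alpha\in(0,1)$. In particular, the converse for the expected share remains open for limits in $[c_0,1)$. By Theorem \ref{T2}, no such extension can include an exponent above $s+1$.

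\begin{thebibliography}{99}

\bibitem{ART14} H. Albrecher, C.Y. Robert and J.L. Teugels. Joint asymptotic distributions of smallest and largest insurance claims. \emph{Risks} 2 (2014), 289--314.

\bibitem{BGT87} N.H. Bingham, C.M. Goldie and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BT81} N.H. Bingham and J.L. Teugels. Conditions implying domains of attraction. In \emph{Proceedings of the Sixth Conference on Probability Theory (Bra\c{s}ov, 1979)}, 23--34. Bucharest, 1981.

\bibitem{Br65} L. Breiman. On some limit theorems similar to the arc-sin law. \emph{Teor. Verojatnost. i Primenen.} 10 (1965), 351--360.

\bibitem{Br84} Y. Brenier. Averaged multivalued solutions for scalar conservation laws. \emph{SIAM J. Numer. Anal.} 21 (1984), 1013--1037.

\bibitem{Da52} D.A. Darling. The influence of the maximum term in the addition of independent random variables. \emph{Trans. Amer. Math. Soc.} 73 (1952), 95--107.

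\bibitem{DW07} P.J. Downey and P.E. Wright. The ratio of the extreme to the sum in a random sequence. \emph{Extremes} 10 (2007), 249--266.

\bibitem{FJT02} A. Fuchs, A. Joffe and J.L. Teugels. Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. \emph{Theory Probab. Appl.} 46 (2002), 243--255.

\bibitem{KM14} P. Kevei and D.M. Mason. The limit distribution of ratios of jumps and sums of jumps of subordinators. arXiv:1407.3142, 2014.

\bibitem{KM15} P. Kevei and D.M. Mason. On the Breiman conjecture. arXiv:1508.01533, 2015.

\bibitem{LT07} S.A. Ladoucette and J.L. Teugels. Asymptotics for ratios with applications to reinsurance. \emph{Methodol. Comput. Appl. Probab.} 9 (2007), 225--242.

\bibitem{MZ05} D.M. Mason and J. Zinn. When does a randomly weighted self-normalized sum converge in distribution? \emph{Electron. Comm. Probab.} 10 (2005), 70--81.

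\bibitem{NIST} F.W.J. Olver, D.W. Lozier, R.F. Boisvert and C.W. Clark (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Ru91} W. Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

\end{thebibliography}
\end{document}
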